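# A Computational Barrier for Entrywise Estimation of Well-Conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the entries of a sparse precision matrix can be estimated in polynomial time. With $n$ observations, $d$ variables and degree $k$, tuning-free procedures built on the SQRT-Lasso have entrywise error $n^{-1/2}+k/n$, up to logarithms. The published minimax lower bound for this rate requires $d\gg k^2$. Assuming the planted clique conjecture, we prove that no polynomial-time estimator improves on the rate by any power of $n$, whenever $d$ is polynomially larger than $n$. This holds even if the condition number is arbitrarily close to one. For $\sqrt d\ll k\ll n^2/d$, an exponential-time estimator does improve on it by a power of $n$, so the barrier there is computational. The lower bound also covers noise levels, regression coefficients and tests for one edge. The proof is a reduction between two models that are both easy to distinguish from noise.

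## 1 Introduction

Suppose we observe $n$ independent copies of $\boldsymbol X\sim N_d(\boldsymbol 0,\boldsymbol\Theta^{-1})$, where $d>n$ and each column of the precision matrix $\boldsymbol\Theta$ has at most $k$ nonzero entries. An off-diagonal entry of $\boldsymbol\Theta$ measures the strength of an edge in the conditional independence graph. A diagonal entry is the inverse noise variance in the regression of one variable on the others. We ask how well these entries can be estimated by an efficient algorithm.

Many methods estimate $\boldsymbol\Theta$ one column at a time (Meinshausen and Bühlmann, 2006; Yuan, 2010; Cai et al., 2011). The TIGER of Liu and Wang (2012) and the method of Sun and Zhang (2013) do so with the SQRT-Lasso (Belloni et al., 2011), and therefore need no tuning. Liu and Wang prove the sup-norm rate $\|\boldsymbol\Theta\|_1\sqrt{\log d/n}$ under the assumption $k^2\log d=o(n)$. They use this assumption to discard a second-order term $k\log d/n$, which first appears in the estimated noise level. Ren et al. (2015) keep that term. With the same regression method they obtain

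$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\max}=O_P\Big(\sqrt{\tfrac{\log d}{n}}+\min\Big\{\tfrac{k\log d}{n},\ \|\boldsymbol\Theta\|_1\sqrt{\tfrac{\log d}{n}}\Big\}\Big).\tag{1}$$

The second term in (1) is the source of the condition $k\ll\sqrt n$ in high dimensional inference. Ren et al. show that $k\log d/n$ is unavoidable if $d\ge k^{2+c}$ for some $c>0$. The lower bound of Cai and Guo (2017) for regression coefficients has the same restriction. At degrees where the term matters, this excludes every pair $(k,d)$ with $k>\sqrt d$. In that range, knowledge of the design covariance permits better rates (Dicker, 2014; Javanmard and Montanari, 2018; Verzelen and Gassiat, 2018). It is natural to hope that a higher-order correction would recover some of this gain when the covariance is unknown but has a sparse inverse.

Our main result is that no efficient correction can do so. Let $d=n^\gamma$ for any $\gamma>1$, and let $\|\boldsymbol\Theta\|_1\le M$. Under the planted clique conjecture, the best error attainable in polynomial time is

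$$\frac1{\sqrt n}+\min\Big\{\frac kn,\ \frac M{\sqrt n}\Big\},\tag{2}$$

up to factors smaller than every power of $n$. Thus the tuning-free rate (1) is optimal among efficient procedures, with no relation required between $k$ and $\sqrt d$.

A computational assumption cannot be avoided here. We give a short proof that, for $\sqrt d\ll k\ll n^2/d$, an exponential-time estimator has error

$$\frac{\sqrt d}{n}+\frac{k^{3/2}\sqrt d}{n^2}\tag{3}$$

up to logarithms. For example, take $k=n^{2/3}$ and let $\gamma$ approach one. Then (3) approaches $n^{-1/2}$, while $k/n$ stays at $n^{-1/3}$. To our knowledge, this is the first gap between statistical and computational rates derived from planted clique for well-conditioned sparse precision matrices.

Reductions from planted clique usually compare a planted model with pure noise. That cannot work for $k\gg\sqrt d$, because a regression signal of squared norm $k/n$ is then detected by a simple quadratic statistic. We must compare two planted models. Our reduction simulates the detectable part of either model from a short sequence of noisy hints, and lets the clique supply the remainder.

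Section 2 fixes the setting. Section 3 describes the two models and the reduction. Section 4 states the results and relates them to earlier work, and Section 5 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 Notations

For a vector, $|\cdot|$ is the Euclidean norm. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute column sum. The indicator vector of a set $S$ is $\boldsymbol 1_S$.

*White noise of level $\omega$* is an array of independent $N(0,\omega^2)$ variables. A quantity is *negligible* if it is smaller than every power of $1/n$. Two sequences of laws are *close* if their total variation distance tends to zero. Constants $c,C$ may depend on all parameters that do not vary with $n$, and $n$ is always large.

### 2.2 The Model Class and Column-by-Column Regression

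We use the class of Liu and Wang (2012), with the scale fixed:

$$\mathcal M:=\Big\{\boldsymbol\Theta=\boldsymbol\Theta^\top:\ \xi^{-1}\mathbf I\preceq\boldsymbol\Theta\preceq\xi\mathbf I,\ \ \|\boldsymbol\Theta\|_1\le M,\ \ \max_j\#\{l:\boldsymbol\Theta_{jl}\ne0\}\le k\Big\}.$$

Throughout we assume the following, with fixed rational exponents.

(A1) $\xi>1$ is a constant.

(A2) $d=\lfloor n^\gamma\rfloor$ with $\gamma>1$.

(A3) $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and $M=n^\nu$ with $\nu>0$.

Put $s_*:=\min\{k,M\sqrt n\}$ and $\psi_n:=n^{-1/2}+s_*/n$, which is the rate (2).

For a set $I$ of indices, regression of $\boldsymbol X_I$ on the other variables gives

$$\boldsymbol X_I=-\boldsymbol\Theta_{I,I}^{-1}\boldsymbol\Theta_{I,I^c}\boldsymbol X_{I^c}+\boldsymbol\epsilon_I,\qquad\boldsymbol\epsilon_I\sim N(\boldsymbol 0,\boldsymbol\Theta_{I,I}^{-1}),\tag{4}$$

with $\boldsymbol\epsilon_I$ independent of $\boldsymbol X_{I^c}$. Ren et al. (2015) fit (4) for each pair $I$ by the SQRT-Lasso and invert the residual covariance. Their Theorem 3 gives (1) uniformly over $\mathcal M$. Hence the error $O_P(\psi_n\log n)$ is attained in polynomial time, without knowledge of $k$, $M$ or $\xi$.

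### 2.3 The Planted Clique Conjecture

Consider a graph on $n_0$ vertices. Under the null hypothesis, its edges are independent fair coins. Under the alternative, a uniformly chosen set of $k_0$ vertices is also made into a clique. We assume the standard conjecture about this problem (Jerrum, 1992; Berthet and Rigollet, 2013).

**(PC)** For every $\varepsilon_0\in(0,1)$ and $k_0=\lceil n_0^{(1-\varepsilon_0)/2}\rceil$, no randomized polynomial-time test has both error probabilities tending to zero.

As usual in such reductions, algorithms may use real arithmetic and draw Gaussian and uniform variables. Ma and Wu (2015) explain the passage to finite precision.

## 3 Method

In this section $\kappa>1/2$, and $\varepsilon\in(0,1)$ is a fixed rational number. Define the constants

$$T:=\lceil3/(\gamma-1)\rceil,\qquad m:=3T+1,\qquad\varepsilon_0:=\varepsilon/(6m+9),\qquad D:=\lceil\gamma/\min(\nu,1/2)\rceil.$$

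Let $q$ be the largest power of two with $(D+1)q^D\le d-2$, and let $p:=q^D$, so that $p\asymp d$. Put

$$s:=\frac{s_*}{\log n},\quad\alpha:=\frac sp,\quad\eta:=n^{-\varepsilon_0},\quad\lambda:=\eta^3,\quad r:=\eta^2\sqrt{\frac sn},\quad\omega:=\frac1{\log n}.$$

Note that $n^{1/2+c}\le s\le n$. The strengths of the hints are

$$\sigma_1:=\eta,\qquad\sigma_t':=\sigma_t\sqrt{s/p}\,\log^3n,\qquad\sigma_{t+1}:=\sigma_t'\sqrt{n/s}\,\log^3n.\tag{5}$$

They are all at most $\eta$. Each round multiplies $\sigma_t$ by $\sqrt{n/p}\log^6n$, so $\sigma_{T+1}\le1/n$. Finally, set $\zeta:=\sigma_{T+1}/p^2$ and fix an integer $L\ge2$ with $(\eta\log n)^L\le\zeta$ for all large $n$.

### 3.1 Two Factor Models

We construct two models, indexed by $i\in\{0,1\}$. Each has a chain of $2m$ hidden factors, folded in half. The models differ only at the fold.

**The chain.** Let $\mathbf K_i$ be the $2m\times2m$ lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-\lambda$, except that its $(m+1,m)$ entry is $-i\lambda$. Put

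$$\boldsymbol y_i:=\mathbf K_i^{-1}\boldsymbol e_1,\qquad\boldsymbol z_i:=\mathbf K_i^{-\top}\boldsymbol y_i,\qquad\chi_j:=1+\lambda^2+\dots+\lambda^{2j}.$$

For $\ell\le(1+i)m$ we have $y_{i\ell}=\lambda^{\ell-1}$ and $z_{i\ell}=\lambda^{\ell-1}\chi_{(1+i)m-\ell}$. The other coordinates vanish. Let $\mathbf N_i$ be zero except for the entries

$$\begin{aligned}(\mathbf N_i)_{\ell,\ell-1}&=\lambda\chi_{m-\ell}\quad(2\le\ell\le m),&(\mathbf N_i)_{\ell,2m+1-\ell}&=\lambda\chi_{m-1}\quad(1\le\ell\le m),\\(\mathbf N_i)_{\ell,\ell-1}&=\lambda\chi_{2m-\ell}\quad(m+2\le\ell\le2m),&(\mathbf N_i)_{m+1,m}&=i\lambda\chi_{m-1}.\end{aligned}$$

The identity $\chi_{2m-\ell}=\chi_{m-\ell}+\lambda^{2(m-\ell+1)}\chi_{m-1}$ gives $\boldsymbol z_i=\chi_{m-1}\boldsymbol e_1+\mathbf N_i\boldsymbol y_i$ for both $i$. Define

$$\mathbf G_i:=\begin{pmatrix}1&\eta\chi_{m-1}\boldsymbol e_1^\top&\lambda\boldsymbol e_1^\top\\\eta\chi_{m-1}\boldsymbol e_1&\mathbf I&-\eta^{-2}\mathbf N_i\\\lambda\boldsymbol e_1&-\eta^{-2}\mathbf N_i^\top&\mathbf K_i^\top\mathbf K_i\end{pmatrix},\qquad\boldsymbol w_i:=\begin{pmatrix}1\\\boldsymbol 0\\-\lambda\boldsymbol y_i\end{pmatrix}.$$

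Then $\mathbf G_i=\mathbf I+O(\eta)$. Since $\mathbf K_i^\top\boldsymbol e_1=\boldsymbol e_1$,

$$\mathbf G_i\boldsymbol w_i=(1-\lambda^2,\ \eta\boldsymbol z_i^\top,\ \boldsymbol 0^\top)^\top.\tag{6}$$

**The loadings.** We now draw a $p\times(4m+1)$ matrix $\mathbf V=[\boldsymbol v_0,\mathbf A,\mathbf B]$ with $\mathbb E\mathbf V^\top\mathbf V=\mathbf G_i$. The columns of $\mathbf A$ and $\mathbf B$ are $\boldsymbol a_\ell$ and $\boldsymbol b_\ell$, for $1\le\ell\le2m$.

Let $\mathbf G_i^\perp=\mathbf I+O(\eta)$ be the Schur complement of the last diagonal block of $\mathbf G_i$. Let $\mu$ be the probability on $\mathbb Z^{2m+1}$ with

$$\mu(\boldsymbol x)\propto\prod_je^{-|x_j|}(1+|x_j|)^{-2},$$

and let $v_\mu$ be the variance of one coordinate. Lemma 6 below gives an even function $\phi_i$ with $|\phi_i|\le1/2$ such that $(1+\phi_i)\mu$ has second moment matrix $v_\mu\mathbf G_i^\perp$, and has the same moments as $\mu$ of every other order up to $L$.

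Let $\boldsymbol u$ be compound Poisson with intensity measure $(\alpha/v_\mu)(1+\phi_i)\mu$. Extend $\boldsymbol u$ and $\mathbf G_i^\perp$ by zeros to dimension $4m+1$. Independently, let $\boldsymbol g\sim N(\boldsymbol 0,\alpha(\mathbf G_i-\mathbf G_i^\perp))$. The rows of $\sqrt s\,\mathbf V$ are independent copies of

$$\boldsymbol x:=\boldsymbol g+\boldsymbol u.\tag{7}$$

The last block of (6) implies $\boldsymbol w_i^\top\boldsymbol g=0$. Therefore $\boldsymbol w_i^\top\boldsymbol x$ is the first coordinate of $\boldsymbol u$, and the vector

$$\boldsymbol\delta:=r\mathbf V\boldsymbol w_i=r(\boldsymbol v_0-\lambda\mathbf B\boldsymbol y_i)$$

has $O(s)$ nonzero entries with probability tending to one. It will be the regression vector of the hard instance.

**The observations.** Let $\boldsymbol f_0,\dots,\boldsymbol f_{2m}$ be independent $N(\boldsymbol 0,\mathbf I_n)$ factors. A *link* $e=(\boldsymbol f,\boldsymbol v)$ is one of the following pairs, with coefficient $c_e$. Here $1\le\ell\le2m$, and $\ell<2m$ in the last column.

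| Link | $(\boldsymbol f_0,\boldsymbol v_0)$ | $(\boldsymbol f_0,\boldsymbol a_1)$ | $(\boldsymbol f_\ell,\boldsymbol b_\ell)$ | $(\boldsymbol f_\ell,\boldsymbol a_\ell)$ | $(\boldsymbol f_\ell,\boldsymbol a_{\ell+1})$ |
|---|---|---|---|---|---|
| $c_e$ | $r$ | $r\lambda$ | $\eta$ | $\eta$ | $\eta(\mathbf K_i)_{\ell+1,\ell}$ |

Let $\mathbb P_i$ be the joint law of $\boldsymbol f_0$ and the matrices

$$\mathbf Z_e=c_e\boldsymbol f\boldsymbol v^\top+\text{white noise of level }\omega\sqrt{2T+2},\tag{8}$$

with independent noise for each link.

We assign *depth* $0$ to $\boldsymbol f_0$, depth $1$ to $\boldsymbol v_0$, and depth $\min(\ell,2m+1-\ell)$ to $\boldsymbol f_\ell$, $\boldsymbol a_\ell$ and $\boldsymbol b_\ell$. Links and nonzero entries of $\mathbf G_i$ join depths that differ by at most one. Every $c_e$ and every entry of $\mathbf G_i$ that depends on $i$ has both ends at depth $m$.

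### 3.2 Relationship with Gaussian Graphical Models

Put $Q_i:=r^2(1-\lambda^2)+r^2\eta^4|\boldsymbol y_i|^2$. Then

$$Q_1-Q_0\ge r^2\eta^4\lambda^{2m}=\eta^{6m+8}s/n,\qquad\text{so}\qquad\frac{Q_1-Q_0}{n^{-\varepsilon}\psi_n}\to\infty.\tag{9}$$

**Proposition 1.** *There are priors $\Pi_0,\Pi_1$ on $\mathcal M$ and a randomized polynomial-time map, not depending on $i$, that sends $\mathbb P_i$ to a law close to $\int N_d(\boldsymbol 0,\boldsymbol\Theta^{-1})^{\otimes n}\,d\Pi_i(\boldsymbol\Theta)$. Under $\Pi_i$,*

$$\boldsymbol\Theta_{12}=(Q_i-Q_0)/2,\qquad\boldsymbol\Theta_{11}=1+Q_0+\boldsymbol\Theta_{12}.$$

The proof is in Appendix C. A factor model has a dense precision matrix, so the main task is to make every column sparse. We spread the low-rank part until its entries are tiny, and then absorb them into weak random edges.

### 3.3 The Reduction Algorithm

The algorithm receives an index $i$, integers $k_1,k_2$, a number $\tau>0$, and an $n\times n$ matrix $\mathbf H_e$ for each link. Each $\mathbf H_e$ is white noise of level one, possibly plus a planted block.

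**Step 1 (hints).** Draw the factors and $\mathbf V$ from model $i$. For $t=1,\dots,T$, record

$$\begin{aligned}\boldsymbol v^{(t)}&:=\boldsymbol v+(\sigma_t\sqrt s)^{-1}\boldsymbol\epsilon&&\text{for each column of depth at most }3t-2,\\\boldsymbol f^{(t)}&:=\boldsymbol f+(\sigma_t')^{-1}\boldsymbol\epsilon&&\text{for each factor of depth }1,\dots,3t,\end{aligned}$$

with a fresh standard Gaussian vector $\boldsymbol\epsilon$ each time. Also record $\boldsymbol f_0^{(t)}:=\boldsymbol f_0$. Discard everything else.

**Step 2 (posterior means).** For $0\le t\le T$, let $\widehat{\boldsymbol f}^{(t)}$ be the posterior mean of $\boldsymbol f$ given $\boldsymbol f_0$ and the first $t$ rounds. Set $\widehat{\boldsymbol f}^{(-1)}:=\boldsymbol 0$. If $\boldsymbol v$ has depth at most $3t-1$, let $\widehat{\boldsymbol v}^{(t)}$ be its posterior mean given the first $t$ rounds, computed *under model $0$ whatever the value of $i$*. Otherwise set $\widehat{\boldsymbol v}^{(t)}:=\boldsymbol 0$.

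**Step 3 (resampling matrices).** For each factor $\boldsymbol f$, let $\mathbf R_{\boldsymbol f}$ be an $n\times n$ matrix of independent centered Gaussians. Their variance is $1/k_1$ times the final posterior variance of an entry of $\boldsymbol f$.

By Lemma 8, the final posterior of row $j$ of $\mathbf V$ under model $i$ is, up to negligible error, the $k_2$-fold convolution of a law that can be sampled. Draw $n$ independent vectors from that law, independently over $j$. For each column $\boldsymbol v$, put their $\boldsymbol v$-coordinates, less $\widehat v_j^{(T)}/k_2$, in row $j$ of a $p\times n$ matrix $\mathbf R_{\boldsymbol v}$. If the conditions of Lemma 8 fail, set $\mathbf R_{\boldsymbol v}:=\mathbf 0$.

**Step 4 (assembly).** Output $\boldsymbol f_0$ and, for each link $e=(\boldsymbol f,\boldsymbol v)$,

$$\begin{aligned}\mathbf Z_e:={}&\sum_{t=1}^T\mathcal W\Big[c_e\big(\widehat{\boldsymbol f}^{(t-1)}-\widehat{\boldsymbol f}^{(t-2)}\big)\boldsymbol v^{(t)\top}\Big]+\sum_{t=1}^T\mathcal W\Big[c_e\boldsymbol f^{(t)}\big(\widehat{\boldsymbol v}^{(t)}-\widehat{\boldsymbol v}^{(t-1)}\big)^\top\Big]\\&+\mathcal W\big[c_e\tau^{-1}\mathbf R_{\boldsymbol f}\mathbf H_e\mathbf R_{\boldsymbol v}^\top\big]+\mathcal W[\mathbf 0]-c_e\widehat{\boldsymbol f}^{(T)}\widehat{\boldsymbol v}^{(T)\top}.\end{aligned}\tag{10}$$

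Linked depths differ by at most one, so every hint with a nonzero multiplier in (10) has been recorded.

The symbol $\mathcal W$ denotes whitening. Each bracket is a known linear image of $\boldsymbol v^{(t)}$, $\boldsymbol f^{(t)}$ or $\mathbf H_e$. Taken jointly over all links, it carries Gaussian noise with a known covariance operator $\mathcal C$. If $\mathcal C\preceq\omega^2\mathbf I$, then $\mathcal W$ adds independent $N(\boldsymbol 0,\omega^2\mathbf I-\mathcal C)$ noise. Otherwise it returns white noise of level $\omega$.

**Proposition 2.** *Let $\sqrt{n\eta}/3\le k_1,k_2\le2\sqrt n$ and $\tau\ge\log^{-3}n$, and let the $\mathbf H_e$ be independent. The following hold uniformly.*

*(a) If $\mathbf H_e=\tau\boldsymbol 1_{C_1}\boldsymbol 1_{C_2}^\top+{}$white noise of level one, for fixed sets with $|C_1|=k_1$ and $|C_2|=k_2$, then the output law is close to $\mathbb P_i$.*

*(b) If the $\mathbf H_e$ are white noise of level one, then the output laws for $i=0$ and $i=1$ are close.*

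The proof is in Appendix B.

## 4 Theoretical Properties

Assumptions (A1)–(A3) are in force throughout this section.

### 4.1 Precision Matrix Estimation

**Theorem 3** (Optimal rate in polynomial time)**.** *Assume (PC) and let $\varepsilon>0$. Let $\theta(\boldsymbol\Theta)$ be any one of*

$$\boldsymbol\Theta_{11},\qquad\boldsymbol\Theta_{12},\qquad1/\boldsymbol\Theta_{11},\qquad-\boldsymbol\Theta_{12}/\boldsymbol\Theta_{11}.$$

*No randomized polynomial-time estimator $\widehat\theta$ satisfies, for all large $n$,*

$$\inf_{\boldsymbol\Theta\in\mathcal M}\mathbb P_{\boldsymbol\Theta}\big(|\widehat\theta-\theta(\boldsymbol\Theta)|\le n^{-\varepsilon}\psi_n\big)\ge2/3.$$

*Proof.* See Appendix D.1. □

The last two functionals are the noise variance and one coefficient in the regression of $X_1$ on the other variables. The estimator may know $k$, $M$ and $\xi$. Together with (1), the theorem identifies the polynomial-time exponent both for one entry and for the sup-norm.

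The next result shows that the restriction to polynomial time matters.

**Theorem 4** (The barrier is computational)**.** *Suppose $\gamma/2<\kappa<2-\gamma$. There is an estimator such that, uniformly over $\mathcal M$,*

$$\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\max}=O_P\Big(\frac{\sqrt{d\log d}}n+\frac{\sqrt d\,(k\log d)^{3/2}}{n^2}\Big).\tag{11}$$

*If also $\nu\ge\kappa-1/2$, this is $O_P(n^{-c}\psi_n)$ for some $c>0$. Under (PC), no polynomial-time estimator is then minimax rate optimal.*

*Proof.* See Appendix D.2. □

This range of $\kappa$ is nonempty for $1<\gamma<4/3$.

### 4.2 Edge Detection

**Theorem 5** (Testing one edge)**.** *Assume (PC) and let $\varepsilon>0$. No randomized polynomial-time test of $\boldsymbol\Theta_{12}=0$ against $|\boldsymbol\Theta_{12}|\ge n^{-\varepsilon}\psi_n$ has both error probabilities at most $1/3$, uniformly over $\mathcal M$, for all large $n$.*

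*Proof.* See Appendix D.1. □

Consequently, an efficient graph estimator cannot both avoid false edges and find every edge of strength $n^{-\varepsilon}\psi_n$. Thresholding the estimator in (1) does both at strength $C\psi_n\log n$. In the range of Theorem 4, thresholding $\widetilde{\boldsymbol\Theta}$ does both at a polynomially smaller strength. These statements allow the graph to contain other, weaker edges. They do not concern exact recovery when every edge is strong.

### 4.3 Discussion

The bound of Liu and Wang (2012, display (177)) for the TIGER noise level is of order $\sqrt{\log d/n}+k\log d/n$. When $k\le M\sqrt n$, Theorem 3 shows that no efficient method improves its exponent. When $k\ge M\sqrt n$, the optimal polynomial-time rate is $M/\sqrt n$, which has the form of their sup-norm bound. Theorem 4 shows that this rate need not be minimax at $k\asymp M\sqrt n$.

The lower bounds of Ren et al. (2015) and Cai and Guo (2017) are unconditional and have sharp logarithms, but require $k\le d^{1/2-c}$. Verzelen and Gassiat (2018) prove inconsistency for unknown covariance when $k$ is much larger than $n$. Xie and Huang (2026) give low-degree evidence of computational barriers for testing linear functionals with general loading vectors. Theorem 3 concerns a single entry, requires every column of $\boldsymbol\Theta$ to be sparse, and applies to all polynomial-time algorithms.

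Several ingredients come from earlier work.

- Turning a graph into Gaussian matrices and cloning them follows Ma and Wu (2015) and Brennan et al. (2018).
- Multiplying by matrices of bounded norm and whitening follows Brennan and Bresler (2020). Bresler and Jiang (2023) use random matrices for this purpose. Both start from partite versions of the clique conjecture. Convolution roots let us start from the standard version.
- Moment matching is a classical lower bound technique; see Cai and Low (2011).
- The chain builds on the observation that only finitely many moments $\boldsymbol\beta^\top\boldsymbol\Sigma^j\boldsymbol\beta$ of a regression model are accessible when $d\ge n^{1+c}$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).
- The alternating hints resemble approximate message passing (Donoho et al., 2009). Here they generate data instead of estimating a signal.
- The estimator in Theorem 4 chooses weights by a feasibility problem, as in Javanmard and Montanari (2014). Feasibility is certified by a quadratic form like that of Dicker (2014).

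## 5 Conclusions

Under the planted clique conjecture, tuning-free regression attains the best polynomial-time exponent for the entries of a well-conditioned sparse precision matrix, for every $d=n^\gamma$ with $\gamma>1$. In part of this range, that exponent is not minimax. Our lower bound loses an arbitrarily small power of $n$, so it does not identify logarithmic factors. It also leaves open the proportional regime $d\asymp n$, where the recursion (5) does not contract.

## A Appendix: Proofs

### A.1 Preliminaries

We use three standard facts.

**(F1)** Consider a matrix with at most $Cd$ rows and columns and independent centered entries (independent above the diagonal, if it is symmetric). Suppose the entries have variance at most $a^2$ and sub-exponential norm at most $b$. Then its spectral norm is at most $C(a\sqrt d\log n+b\log^4n)$ outside an event of negligible probability. This is the matrix Bernstein inequality (Tropp, 2012) after truncation at $b\log^2n$.

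**(F2)** If $\mathbf G$ is an $a\times b$ standard Gaussian matrix, then $\|\mathbf G\mathbf G^\top-b\mathbf I\|_2\le C(\sqrt{b(a+t)}+a+t)$ with probability at least $1-2e^{-t}$ (Davidson and Szarek, 2001).

**(F3)** If $\boldsymbol\Theta$ and $\boldsymbol\Theta'$ have eigenvalues in $[c,C]$, the total variation distance between their $n$-sample laws is at most $C\sqrt n\|\boldsymbol\Theta-\boldsymbol\Theta'\|_{\mathsf F}$. This follows from Pinsker's inequality.

### A.2 Technical Lemmas

**Lemma 6.** *Fix a probability $\mu_0$ and a compact set $\mathcal K$ such that the monomials of degree at most $L$ are linearly independent in $L^2(\mu_0|_{\mathcal K})$. For any numbers $(c_{\boldsymbol j})$ indexed by these monomials, there is a function $\phi$ supported on $\mathcal K$ with*

$$\int\boldsymbol x^{\boldsymbol j}\phi\,d\mu_0=c_{\boldsymbol j},\qquad\sup|\phi|\le C\max_{\boldsymbol j}|c_{\boldsymbol j}|.$$

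*If $\mu_0$ and $\mathcal K$ are symmetric and the numbers of odd degree vanish, $\phi$ can be taken even.*

*Proof.* Take $\phi$ to be a polynomial of degree at most $L$ times the indicator of $\mathcal K$. Its coefficients solve a linear system with a fixed invertible Gram matrix. For the last claim, take the even part. □

In Section 3.1 we used $\mathcal K=\{-L,\dots,L\}^{2m+1}$, with $c_{\boldsymbol j}=O(\eta)$.

**Lemma 7.** *The vector $\boldsymbol x$ in (7) is symmetric and has the following properties.*

*(a) $\mathbb P(\boldsymbol u=\boldsymbol a)\asymp\alpha\mu(\boldsymbol a)$ uniformly over $\boldsymbol a\ne\boldsymbol 0$, and $\mathbb E|\boldsymbol x|^2e^{|\boldsymbol x|/2}\le C\alpha$.*

*(b) The mixed moments of order at most $L$ of the coordinates of depth less than $m$ do not depend on $i$.*

*(c) Let $P$ be a polynomial of degree less than $L$ in the coordinates of depth at most $t$. If $x_h$ has depth at least $t+2$, then $\mathbb E\,x_hP(\boldsymbol x)=0$.*

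*Proof.* In one dimension, $e^{-|b|-|a-b|}\le e^{-|a|}$ and $\sum_b(1+|b|)^{-2}(1+|a-b|)^{-2}\le C(1+|a|)^{-2}$. Hence

$$\mu^{*j}\le C^j\mu\qquad(j\ge1).\tag{12}$$

The one-jump term therefore dominates the compound Poisson series at each $\boldsymbol a\ne\boldsymbol 0$. This gives the first part of (a). The second part follows because $\boldsymbol g$ is independent of $\boldsymbol u$ and has covariance $O(\alpha)$.

The mean of $\boldsymbol x$ is zero and its covariance is $\alpha\mathbf G_i$. Its cumulants of orders $3,\dots,L$ are $\alpha/v_\mu$ times the moments of $\mu$, or zero if they involve a coordinate of $\mathbf B$. This proves (b).

For (c), expand each moment in cumulants and consider the block containing $x_h$. A block of size one vanishes. A block of size two vanishes because the depths differ by at least two. A larger block vanishes because $x_h$ occurs once and $\mu$ is invariant under a sign change of one coordinate. □

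The next lemma lets a clique of known size draw from a posterior distribution.

**Lemma 8.** *Let $|\boldsymbol h|\le C\eta\log n$ and $\mathbf 0\preceq\mathbf S\preceq C\eta^2\mathbf I$. Reweight the law of $\boldsymbol x$ by $\exp(\boldsymbol h^\top\boldsymbol x-\boldsymbol x^\top\mathbf S\boldsymbol x/2)$ and normalize. For each integer $1\le k_2\le n$, the result differs negligibly, in total variation and in mean, from the $k_2$-fold convolution of a law with covariance $O(\alpha/k_2)$ and sub-exponential norm $O(1)$. That law can be sampled in polynomial time with negligible error.*

*Proof.* Let $\mathbf C$ be the covariance of $\boldsymbol g$ and put $\mathbf O:=(\mathbf I+\mathbf C\mathbf S)^{-1}$. Completing the square shows that the reweighted law is that of $\mathbf O\boldsymbol u'+\boldsymbol g'$, with independent terms. Here $\boldsymbol g'\sim N(\mathbf O\mathbf C\boldsymbol h,\mathbf O\mathbf C)$, and $\boldsymbol u'$ has the law of $\boldsymbol u$ reweighted by

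$$w(\boldsymbol u)=\exp(\boldsymbol h^\top\mathbf O\boldsymbol u-\boldsymbol u^\top\mathbf S\mathbf O\boldsymbol u/2).$$

The Gaussian term has a convolution root, obtained by dividing its mean and covariance by $k_2$.

We have $w\in[1/2,2]$ on $\{|\boldsymbol u|\le\log^2n\}$, and $w(\boldsymbol u)\le e^{|\boldsymbol u|/2}$ everywhere. Replacing $w$ by $1$ outside this ball changes the law and its mean negligibly. By Lemma 7(a), the modified law is proportional to $\delta_{\boldsymbol 0}+\varrho$. Here $\delta_{\boldsymbol 0}$ is the point mass at zero, $\varrho(\boldsymbol 0)=0$, and $\varrho\asymp\alpha\mu$ elsewhere. Consider

$$\delta_{\boldsymbol 0}+\sum_{j\ge1}\binom{1/k_2}{j}\varrho^{*j}.\tag{13}$$

This series converges absolutely, and its $k_2$-fold convolution is $\delta_{\boldsymbol 0}+\varrho$. Each binomial coefficient has modulus at most $1/k_2$. By (12), the terms with $j\ge2$ sum to $O(\alpha^2\mu/k_2)$ pointwise. So (13) is positive at zero, and is positive and of order $\alpha\mu/k_2$ elsewhere. After normalization it is the required root.

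To sample it, truncate the series after $\log n$ terms and the lattice to a box of side $O(\log^2n)$. The dimension is constant and the error is negligible. □

The same formulas evaluate the posterior means in Step 2 in polynomial time, with negligible error.

**Lemma 9.** *Let $\boldsymbol\Theta$ have eigenvalues in $[c,C]$, and let $j\ne l$. Let $p_z$ be the $n$-sample density for the precision matrix $\boldsymbol\Theta_z:=\boldsymbol\Theta+z(\boldsymbol e_j\boldsymbol e_l^\top+\boldsymbol e_l\boldsymbol e_j^\top)$. Suppose two laws for $z$ are supported on $[-a,a]$, with $a\sqrt n\le1/2$, and share their first $L'$ moments. Then the two mixtures of $p_z$ are within $C(a\sqrt n)^{L'}$ in total variation.*

*Proof.* The formula for $p_z$ is analytic in complex $z$ for $|z|\le n^{-1/2}$. The perturbation has rank two, so

$$\int|p_z|=\big|\det\boldsymbol\Theta_z/\det\boldsymbol\Theta_{\operatorname{Re}z}\big|^{n/2}\le(1+C|z|^2)^{n/2}\le C.$$

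By Cauchy's formula, the Taylor coefficient of order $b$ has $L^1$ norm at most $Cn^{b/2}$. The terms with $b\le L'$ cancel between the two mixtures, and the rest are bounded by a geometric series. □

## B Analysis of the Reduction

**Lemma 10.** *The laws of the hints under the two models are close. Under either model, the following hold with probability tending to one.*

*(a) For $1\le t\le T$,*

$$|\widehat{\boldsymbol v}^{(t)}-\widehat{\boldsymbol v}^{(t-1)}|\le\frac{C\sigma_t'}{\log^2n},\qquad|\widehat{\boldsymbol f}^{(t)}-\widehat{\boldsymbol f}^{(t-1)}|\le\frac{C\sqrt s\,\sigma_{t+1}}{\log^2n}.$$

*(b) The final posterior of each row of $\sqrt s\,\mathbf V$ under model $i$ has the form in Lemma 8. Its mean differs from the corresponding entries of $\sqrt s\,\widehat{\boldsymbol v}^{(T)}$ by $O(\zeta)$.*

*Proof.* The rows of $\mathbf V$, together with their hints, are independent of each other and of the factors and their hints. Fix a row $\boldsymbol x$ of $\sqrt s\,\mathbf V$. Its rescaled hints are $\boldsymbol o_t=\sigma_t\mathbf P_t\boldsymbol x+\boldsymbol\epsilon$, where $\mathbf P_t$ selects the coordinates of depth at most $3t-2$.

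Work on the event that every rescaled hint, including those for the hidden factors, has entries bounded by $\log n$. Its complement has negligible probability. Relative to standard Gaussian measure, the likelihood of the first $t$ rounds is

$$\mathcal L_t(\boldsymbol x)=\exp\sum_{b\le t}\Big(\sigma_b\boldsymbol o_b^\top\mathbf P_b\boldsymbol x-\tfrac12\sigma_b^2|\mathbf P_b\boldsymbol x|^2\Big).$$

This has the form in Lemma 8.

Let $P_t$ be the Taylor polynomial of $\mathcal L_t$ of degree $L-1$ at zero. For $b\ge0$, the $L$th derivative of $y\mapsto e^{ay-by^2/2}$ on $[0,1]$ has modulus at most $C(|a|+\sqrt b)^Le^{|a|}$. Applying this along the segment from $\boldsymbol 0$ to $\boldsymbol x$ gives

$$|\mathcal L_t(\boldsymbol x)-P_t(\boldsymbol x)|\le C(\eta\log n)^Le^{|\boldsymbol x|/2}\le C\zeta e^{|\boldsymbol x|/2}.$$

Write $\mathbb E_i$ for integration over $\boldsymbol x$ under model $i$, with the hints fixed. Lemma 7 now yields

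$$\begin{aligned}|\mathbb E_0\mathcal L_t-\mathbb E_1\mathcal L_t|&\le C\zeta,\\|\mathbb E_0x_h\mathcal L_t-\mathbb E_1x_h\mathcal L_t|&\le C\zeta&&\text{if }x_h\text{ has depth at most }3t-1,\\|\mathbb E_ix_h\mathcal L_t|&\le C\zeta&&\text{otherwise.}\end{aligned}\tag{14}$$

The first line compares the densities of the hints for one row. Since $p\zeta\to0$, the laws of all the hints are close.

Next, the inequality $|e^y-1|\le|y|e^{\max(y,0)}$ gives

$$|\mathcal L_t-\mathcal L_{t-1}|\le C\sigma_t(\log n)\,|\boldsymbol x|e^{|\boldsymbol x|/2}.$$

By Lemma 7(a), round $t$ changes $\mathbb E_i\boldsymbol x\mathcal L_t$ by $O(\alpha\sigma_t\log n)$ and changes $\mathbb E_i\mathcal L_t$ by $O(\sigma_t\log n)$. These quantities start at $\boldsymbol 0$ and $1$, so they remain $O(\alpha)$ and $1+o(1)$. Their ratio is the posterior mean, and (14) now gives (b).

The same bounds show that the posterior mean moves by $O(\alpha\sigma_t\log n)$ in round $t$. Setting its deep coordinates to zero adds only $O(\zeta)=O(\alpha\sigma_t)$. Summing squares over the $p$ rows,

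$$|\widehat{\boldsymbol v}^{(t)}-\widehat{\boldsymbol v}^{(t-1)}|\le C\sqrt{p/s}\,\alpha\sigma_t\log n=C\sigma_t'/\log^2n.$$

For a standard Gaussian entry the same argument applies with $1$ in place of $\alpha$. It bounds the increment of $\widehat{\boldsymbol f}^{(t)}$ by $C\sqrt n\,\sigma_t'\log n=C\sqrt s\,\sigma_{t+1}/\log^2n$. □

**Proof of Proposition 2.**

*Whitening succeeds.* By Lemma 10(a), the noise in each bracket containing a hint has covariance of norm $O(\log^{-4}n)$, apart from the initial terms $c_e\boldsymbol f_0\boldsymbol v^{(1)\top}$. For those, the norm is at most $r^2|\boldsymbol f_0|^2/(\sigma_1^2s)=O_P(\eta^2)$.

Given the hints, the entries of $\sqrt s\,\mathbf R_{\boldsymbol v}$ are independent. By Lemmas 8 and 10(b), they have mean $O(\zeta)$, variance $O(\alpha/k_2)$ and bounded sub-exponential norm. Since $s/k_2\ge n^c$, facts (F1) and (F2) give

$$\|\mathbf R_{\boldsymbol v}\|_2\le C\log n/\sqrt{k_2},\qquad\|\mathbf R_{\boldsymbol f}\|_2\le C\sqrt{n/k_1}$$

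with probability tending to one. The noise in the bracket containing $\mathbf H_e$ then has covariance of norm at most

$$C\eta^2\tau^{-2}\frac{n\log^2n}{k_1k_2}\le C\eta\log^8n.$$

There are boundedly many links. Hence every joint covariance $\mathcal C$ has norm $o(\omega^2)$ with probability tending to one.

*Part (a).* Define new factors and columns by

$$\boldsymbol f':=\widehat{\boldsymbol f}^{(T)}+\mathbf R_{\boldsymbol f}\boldsymbol 1_{C_1},\qquad\boldsymbol v':=\widehat{\boldsymbol v}^{(T)}+\mathbf R_{\boldsymbol v}\boldsymbol 1_{C_2}.$$

By Step 3, they form a draw from the posterior under model $i$, up to negligible error. So their joint law with the hints is that of the original variables with the hints. We may therefore regard the hints as noisy observations of the primed variables, and we define the noise in each hint accordingly.

Order the brackets by the objects they use:

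$$\boldsymbol v^{(1)},\ \boldsymbol f^{(1)},\ \boldsymbol v^{(2)},\ \boldsymbol f^{(2)},\ \dots,\ \boldsymbol f^{(T)},\ (\mathbf H_e),\ \mathbf 0.$$

The multiplier of each hint depends only on earlier hints and $\boldsymbol f_0$. The noise in $(\mathbf H_e)$ is independent of all hints and resampling matrices. Thus, conditionally on the primed variables and on everything earlier, the noise of each whitened bracket is white of level $\omega$. These $2T+2$ noise arrays are therefore mutually independent and independent of the primed variables. Their sum is the noise in (8).

When whitening succeeds, the signal terms in (10) telescope to

$$c_e\Big[\widehat{\boldsymbol f}^{(T-1)}\boldsymbol v'^\top+\boldsymbol f'\widehat{\boldsymbol v}^{(T)\top}+(\boldsymbol f'-\widehat{\boldsymbol f}^{(T)})(\boldsymbol v'-\widehat{\boldsymbol v}^{(T)})^\top-\widehat{\boldsymbol f}^{(T)}\widehat{\boldsymbol v}^{(T)\top}\Big],$$

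which equals

$$c_e\boldsymbol f'\boldsymbol v'^\top-c_e\big(\widehat{\boldsymbol f}^{(T)}-\widehat{\boldsymbol f}^{(T-1)}\big)\boldsymbol v'^\top.$$

By Lemma 10(a), the last term has Frobenius norm $O_P(\sqrt s\,\sigma_{T+1})=o_P(\omega)$. Condition on everything except the independent noise $\mathcal W[\mathbf 0]$. Removing a shift of this size then changes the law by $o_P(1)$ in total variation. This proves (a).

*Part (b).* The whitened bracket containing $\mathbf H_e$ is now white noise independent of the hints, for either $i$. The only link whose coefficient depends on $i$ has depth $m>3T$ at both ends. All its vectors $\widehat{\boldsymbol f}^{(t)}$ and $\widehat{\boldsymbol v}^{(t)}$ vanish. Step 2 does not depend on $i$ either. So the output is the same random function of the hints under both models, and Lemma 10 finishes the proof. □

## C Embedding into a Sparse Precision Matrix

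This section proves Proposition 1.

### C.1 A Sparse Background That Spreads Vectors

Let $\mathbf U_0$ be a $q\times q$ orthogonal Hadamard matrix. On $\mathbb R^p=(\mathbb R^q)^{\otimes D}$, let $\mathbf U_t$ apply $\mathbf U_0$ to the $t$th tensor factor, for $1\le t\le D$. Each $\mathbf U_t$ has $q$ nonzero entries per row and column. The product $\mathbf U:=\mathbf U_D\cdots\mathbf U_1$ has entries $\pm p^{-1/2}$.

Fix $\rho\in(0,1)$ with $(1+\rho)/(1-\rho)<\xi$. Let $\boldsymbol\Gamma_0$ be the covariance of $(\boldsymbol Y_0,\dots,\boldsymbol Y_D)$, where

$$\boldsymbol Y_t=\rho\mathbf U_t\boldsymbol Y_{t-1}+\sqrt{1-\rho^2}\,\boldsymbol\epsilon_t$$

and $\boldsymbol Y_0,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_D$ are independent $N(\boldsymbol 0,\mathbf I_p)$ vectors. After rotating each block, this is a stationary autoregression. Hence $\boldsymbol\Omega_0:=\boldsymbol\Gamma_0^{-1}$ has eigenvalues between $(1-\rho)/(1+\rho)$ and its reciprocal. It has at most $2q+1$ nonzero entries per row, and $\|\boldsymbol\Omega_0\|_1\le C\sqrt q$. Our choice of $D$ ensures $q\le\min(M,\sqrt n)$.

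Let $\mathbf J$ place a vector in block $0$. Let $\widetilde{\mathbf J}$ multiply a vector by $\rho^{-D}\mathbf U$ and place it in block $D$. Then

$$\mathbf J^\top\boldsymbol\Gamma_0\mathbf J=\widetilde{\mathbf J}^\top\boldsymbol\Gamma_0\mathbf J=\mathbf I.\tag{15}$$

Define

$$\mathbf W:=\eta(\widetilde{\mathbf J}\mathbf A\mathbf K_i+\mathbf J\mathbf B),\qquad\boldsymbol\Delta:=-\mathbf W(\mathbf I+\mathbf W^\top\boldsymbol\Gamma_0\mathbf W)^{-1}\mathbf W^\top.$$

The entries of $\mathbf B$ are Gaussian with variance $O(1/p)$. The entries of $\boldsymbol a_\ell$ are independent and symmetric. Given their moduli, each entry of $\mathbf U\boldsymbol a_\ell$ is therefore sub-Gaussian with variance parameter $|\boldsymbol a_\ell|^2/p$. All columns of $\mathbf V$ have norm $1+o_P(1)$. So, with probability tending to one,

$$\|\boldsymbol\Delta\|_2\le C\eta^2,\qquad\|\boldsymbol\Delta\|_{\max}\le C\log^2n/p.\tag{16}$$

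### C.2 The Map and Its Precision Matrix

Put $\vartheta:=\log^3n/s$. Draw a symmetric matrix $\mathbf E$ of order $(D+1)p$ with zero diagonal. Its upper entries are independent; each is uniform on $[-\vartheta,\vartheta]$ with probability $\alpha$ and zero otherwise. By (F1), $\|\mathbf E\|_2\le C\log^4n/\sqrt s$ outside a negligible event, on which the map may output anything. Let $\boldsymbol\Gamma:=(\boldsymbol\Omega_0+\mathbf E)^{-1}$.

For a link $e$, let $\mathbf J_e:=\widetilde{\mathbf J}$ if its column belongs to $\mathbf A$, and $\mathbf J_e:=\mathbf J$ otherwise. Form $\sum_e\mathbf Z_e\mathbf J_e^\top\boldsymbol\Gamma$. Its noise has independent rows with a known covariance of norm $O(\omega^2)$. Add independent Gaussian rows to raise that covariance to $\boldsymbol\Gamma$, and adjoin $\boldsymbol f_0$ as a first column.

Since $\mathbf K_i\boldsymbol y_i=\boldsymbol e_1$ and $\lambda=\eta^3$,

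$$r(\mathbf J\boldsymbol v_0+\lambda\widetilde{\mathbf J}\boldsymbol a_1)=\mathbf J\boldsymbol\delta+r\eta^2\mathbf W\boldsymbol y_i.$$

Given $(\mathbf V,\mathbf E)$, the resulting rows are therefore independent copies of $(Y,\boldsymbol X')$, where $Y\sim N(0,1)$ and $\boldsymbol X'\mid Y\sim N(\boldsymbol mY,\boldsymbol\Omega^{-1})$, with

$$\boldsymbol m=\boldsymbol\Gamma(\mathbf J\boldsymbol\delta+r\eta^2\mathbf W\boldsymbol y_i),\qquad\boldsymbol\Omega^{-1}=\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf W\mathbf W^\top\boldsymbol\Gamma.$$

We claim that their precision matrix satisfies, in Frobenius norm,

$$\begin{pmatrix}1+\boldsymbol m^\top\boldsymbol\Omega\boldsymbol m&-(\boldsymbol\Omega\boldsymbol m)^\top\\-\boldsymbol\Omega\boldsymbol m&\boldsymbol\Omega\end{pmatrix}=\begin{pmatrix}1+Q_i&-(\mathbf J\boldsymbol\delta)^\top\\-\mathbf J\boldsymbol\delta&\boldsymbol\Omega_0+\mathbf E+\boldsymbol\Delta\end{pmatrix}+o_P(n^{-1/2}).\tag{17}$$

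Write $\simeq$ for equality up to $o_P(n^{-1/2})$. For bounded vectors $\boldsymbol a,\boldsymbol b$ independent of $\mathbf E$,

$$\boldsymbol a^\top(\boldsymbol\Gamma-\boldsymbol\Gamma_0)\boldsymbol b=-\boldsymbol a^\top\boldsymbol\Gamma_0\mathbf E\boldsymbol\Gamma_0\boldsymbol b+O(\|\mathbf E\|_2^2)\simeq0.\tag{18}$$

Indeed, the linear term is centered with standard deviation $O(\vartheta)$, and $s\ge n^{1/2+c}$. The Woodbury formula gives

$$\boldsymbol\Omega=\boldsymbol\Omega_0+\mathbf E-\mathbf W(\mathbf I+\mathbf W^\top\boldsymbol\Gamma\mathbf W)^{-1}\mathbf W^\top.$$

Because $\mathbf W$ has bounded rank and norm, (18) proves the lower right block of (17).

By Lemma 7(a), $|\boldsymbol\delta|^2$ and the entries of $\mathbf V^\top\boldsymbol\delta$ have variance at most $Cr^2p\alpha/s^2=C\eta^4/n$. Their means are given by (6). Using (15) and (18),

$$\mathbf W^\top\boldsymbol\Gamma\mathbf J\boldsymbol\delta\simeq\eta(\mathbf K_i^\top\mathbf A^\top+\mathbf B^\top)\boldsymbol\delta\simeq r\eta^2\mathbf K_i^\top\boldsymbol z_i=r\eta^2\boldsymbol y_i.$$

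Thus $\boldsymbol\Omega^{-1}\mathbf J\boldsymbol\delta\simeq\boldsymbol m$, which proves the off-diagonal block. Finally,

$$\boldsymbol m^\top\boldsymbol\Omega\boldsymbol m\simeq\boldsymbol m^\top\mathbf J\boldsymbol\delta\simeq|\boldsymbol\delta|^2+r^2\eta^4|\boldsymbol y_i|^2\simeq Q_i.$$

This proves (17). By (F3), we may replace the true precision matrix by the matrix on the right of (17).

### C.3 Removing the Dense Part

Condition on a $\mathbf V$ that satisfies (16) and $|\boldsymbol\delta|\le2r$. For $j<l$ we have $|\boldsymbol\Delta_{jl}|/\vartheta\le C\alpha/\log n$. For any fixed $L'$, the first $L'$ moments of $(\mathbf E_{jl}+\boldsymbol\Delta_{jl})/\vartheta$ therefore differ from those of $\mathbf E_{jl}/\vartheta$ by $o(\alpha)$.

Apply Lemma 6 to the uniform law on $[-1,1]$, with $L'$ in place of $L$. It gives a variable $\mathbf E'_{jl}\in[-\vartheta,\vartheta]$ that is zero with probability $1-\alpha$ and has the same first $L'$ moments as $\mathbf E_{jl}+\boldsymbol\Delta_{jl}$. Replace the variables $\mathbf E_{jl}+\boldsymbol\Delta_{jl}$ by independent $\mathbf E'_{jl}$, one symmetric pair at a time. This is a step in the analysis and does not change the map.

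At every stage, the lower right block equals $\boldsymbol\Omega_0+\boldsymbol\Delta$ plus a symmetric matrix with independent centered entries. These entries are bounded by $2\vartheta$ and have variance at most $\alpha\vartheta^2$. By (F1), the whole precision matrix is within $o(1)$ of $\operatorname{diag}(1,\boldsymbol\Omega_0)$ in spectral norm, outside a negligible event.

Lemma 9 therefore applies conditionally on the other entries. The total change in the law of the data is at most $Cd^2(2\vartheta\sqrt n)^{L'}+o(1)$. Since $\vartheta\sqrt n\le n^{-c}$, this tends to zero for a large constant $L'$.

Next append an independent variable $Y'\sim N(0,(1+Q_0)^{-1})$ and set

$$X_1:=(Y+Y')/\sqrt2,\qquad X_2:=(Y-Y')/\sqrt2.$$

Append independent standard Gaussians to reach dimension $d$. The entries $\boldsymbol\Theta_{11}$ and $\boldsymbol\Theta_{12}$ now have the values stated in Proposition 1.

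With probability tending to one, $\boldsymbol\delta$ has at most $Cs$ nonzero entries, and $\sum_j|\delta_j|\le Cr\sqrt s\le C\eta^2M$. Each row of $\mathbf E'$ also has at most $Cs$ nonzero entries. Hence each column of $\boldsymbol\Theta$ has at most $C(s+q)\le k$ nonzero entries, and

$$\|\boldsymbol\Theta\|_1\le C(\sqrt q+\log^3n+\eta^2M)\le M.$$

The eigenvalues lie in $[\xi^{-1},\xi]$ by the choice of $\rho$. Let $\Pi_i$ be the law of $\boldsymbol\Theta$ conditioned on $\boldsymbol\Theta\in\mathcal M$, an event of probability $1-o(1)$. □

## D Proof of the Main Theorems

### D.1 Proof of Theorems 3 and 5

If $\kappa\le1/2$, then $\psi_n\le2n^{-1/2}$. By (F3), the precision matrices $\mathbf I$ and $\mathbf I+(\sqrt n\log n)^{-1}(\boldsymbol e_1+\boldsymbol e_2)(\boldsymbol e_1+\boldsymbol e_2)^\top$ give close laws. Both theorems follow in this case.

Let $\kappa>1/2$. We may take $\varepsilon\in(0,1)$ rational. Suppose an estimator or test as in one of the theorems exists. By Proposition 1, each functional is constant under $\Pi_0$ and under $\Pi_1$. By (9), the two values differ by much more than $n^{-\varepsilon}\psi_n$. Composing with the map in Proposition 1 gives a polynomial-time test $\varphi$ with

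$$\mathbb P_1(\varphi=1)-\mathbb P_0(\varphi=1)\ge1/3-o(1).\tag{19}$$

We use $\varphi$ to detect a clique of size $k_0=\lceil n_0^{(1-\varepsilon_0)/2}\rceil$.

Let $n:=\lfloor n_0/2\rfloor$. Take the adjacency matrix between two fixed disjoint sets of $n$ vertices. Under the alternative, the clique meets these sets in $C_1$ and $C_2$. Both sizes lie in $[k_0/3,k_0]$ with probability tending to one.

Let $g_0$ be the standard normal density and put $g_1(x):=g_0(x-1/\log n)$. On $|x|\le\frac12\log n$ we have $g_1\le2g_0$. Replace each entry $1$ by a draw from $g_1$, and each entry $0$ by a draw from $2g_0-g_1$, both restricted to this interval and normalized. Up to negligible total variation error, the result is white noise of level one, plus $(\log n)^{-1}\boldsymbol 1_{C_1}\boldsymbol 1_{C_2}^\top$ under the alternative.

Put $B:=\lfloor\log^4n\rfloor$. Join each entry to $B-1$ fresh standard normals, and apply an orthogonal matrix whose first column is $B^{-1/2}\boldsymbol 1$. Given the clique, this produces $B$ independent matrices of the same form, with signal $\tau=(\sqrt B\log n)^{-1}\ge\log^{-3}n$.

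For each pair of integers $(k_1,k_2)\in[k_0/3,k_0]^2$, proceed as follows. Run the algorithm of Section 3.3 $\lceil\log^2n\rceil$ times with $i=0$ and as many times with $i=1$. Use different matrices for different runs and links; they may be reused across pairs. Apply $\varphi$ to each output. Declare a clique if, for some pair, the frequency of $\varphi=1$ for $i=1$ exceeds that for $i=0$ by at least $1/6$.

Under the null hypothesis, Proposition 2(b) makes the expected difference $o(1)$ for every pair. Hoeffding's inequality and a union bound give error probability at most $k_0^2e^{-c\log^2n}+o(1)\to0$.

Under the alternative, consider the pair $(|C_1|,|C_2|)$. By Proposition 2(a) and (19), its expected difference is at least $1/3-o(1)$. So the clique is detected with probability tending to one. The procedure runs in polynomial time, which contradicts (PC). □

### D.2 Proof of Theorem 4

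Split the sample into two halves. Changing constants, we write $n$ for the size of each half. Fix a pair $I$. All bounds below hold with probability $1-O(d^{-3})$, which permits a union bound over pairs.

**A pilot estimator.** Each of the two regressions in (4) has a $2k$-sparse coefficient vector. On the first half, fit each by least squares over $2k$-sparse vectors. If $\boldsymbol\beta$ is the error, $\mathbf Z$ the design and $\boldsymbol\epsilon$ the noise, then

$$cn|\boldsymbol\beta|^2\le|\mathbf Z\boldsymbol\beta|^2\le2|\boldsymbol\epsilon^\top\mathbf Z\boldsymbol\beta|\le C\sqrt{kn\log d}\,|\boldsymbol\beta|.$$

The first inequality is (F2) with a union bound over supports. The last uses $\max_j|(\mathbf Z^\top\boldsymbol\epsilon)_j|\le C\sqrt{n\log d}$. So the two-column error matrix $\mathbf D$ has at most $8k$ nonzero rows, and $\|\mathbf D\|_{\mathsf F}^2\le Ck\log d/n$.

**A weight matrix.** Now let $\mathbf Z$ be the $n\times d'$ design in the second half, where $d'=d-2$. Using $\mathbf Z$ alone, choose a symmetric $n\times n$ matrix $\mathbf P$ with

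$$\operatorname{tr}\mathbf P=1,\qquad\|\mathbf P\|_2\le\frac{C\sqrt d}{n^{3/2}},\qquad\max_{|S|\le8k}\|\mathbf Z_S^\top\mathbf P\mathbf Z_S\|_2\le\frac{C\sqrt{dk\log d}}n.\tag{20}$$

This is a convex problem with exponentially many constraints. To see that it is feasible, let $\boldsymbol\Sigma'$ be the covariance of a row of $\mathbf Z$, and put

$$\mathbf P_0:=n^{-2}\big\{(n+d')\mathbf I-\mathbf Z\boldsymbol\Sigma'^{-1}\mathbf Z^\top\big\}.$$

Chi-square concentration gives $\operatorname{tr}\mathbf P_0=1+o(1)$. Fact (F2) gives the required bound on $\|\mathbf P_0\|_2$.

For a fixed $S$, rotation invariance gives $\mathbf Z\boldsymbol\Sigma'^{-1}\mathbf Z^\top=\mathbf Z_1\mathbf Z_1^\top+\mathbf Z_2\mathbf Z_2^\top$. Here $\mathbf Z_1=\mathbf Z_S(\boldsymbol\Sigma'_{S,S})^{-1/2}$, and $\mathbf Z_2$ is an independent standard Gaussian matrix with $d'-|S|$ columns. Therefore

$$n^2\mathbf Z_1^\top\mathbf P_0\mathbf Z_1=\mathbf Z_1^\top\mathbf Z_1(n\mathbf I-\mathbf Z_1^\top\mathbf Z_1)+\mathbf Z_1^\top(d'\mathbf I-\mathbf Z_2\mathbf Z_2^\top)\mathbf Z_1.$$

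Apply (F2) with $t=Ck\log d$, first to $\mathbf Z_1^\top$ and then to the projection of $\mathbf Z_2$ onto the column space of $\mathbf Z_1$. The right side has norm at most $Cn\sqrt{dk\log d}$, simultaneously for all $S$. Thus $\mathbf P_0/\operatorname{tr}\mathbf P_0$ satisfies (20).

**The estimator.** The pilot residuals in the second half form the matrix $\mathbf R=\mathbf E_I-\mathbf Z\mathbf D$. The rows of $\mathbf E_I$ are $N(\boldsymbol 0,\boldsymbol\Theta_{I,I}^{-1})$ and are independent of $(\mathbf Z,\mathbf D,\mathbf P)$. Estimate $\boldsymbol\Theta_{I,I}^{-1}$ by $\mathbf R^\top\mathbf P\mathbf R$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013), a Gaussian tail bound and (20) give, respectively,

$$\begin{aligned}\|\mathbf E_I^\top\mathbf P\mathbf E_I-\boldsymbol\Theta_{I,I}^{-1}\|_2&\le C\sqrt{n\log d}\,\|\mathbf P\|_2\le C\sqrt{d\log d}/n,\\\|\mathbf E_I^\top\mathbf P\mathbf Z\mathbf D\|_2&\le C\sqrt{\log d}\,\|\mathbf P\|_2\|\mathbf Z\mathbf D\|_{\mathsf F}\le C\sqrt{d\log d}/n,\\\|\mathbf D^\top\mathbf Z^\top\mathbf P\mathbf Z\mathbf D\|_2&\le C\sqrt d\,(k\log d)^{3/2}/n^2.\end{aligned}$$

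These errors tend to zero, so inverting the $2\times2$ estimate preserves their order. Taking each entry of $\widetilde{\boldsymbol\Theta}$ from a pair that contains it proves (11).

If $\nu\ge\kappa-1/2$, then $\psi_n\asymp k/n$. Up to logarithms, the ratios of the two terms in (11) to $k/n$ are $n^{\gamma/2-\kappa}$ and $n^{(\gamma+\kappa-2)/2}$. Both exponents are negative, and the last claim follows from Theorem 3. □
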